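\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}
\title{On the Growth of the Field Size with the Message Dimension in non-Multicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The characteristics over which a non-multicast network has a vector linear solution can change with the message dimension. A larger dimension may therefore call for a larger field. We ask how large a field one fixed network can require. Let $P(\cN,d)$ be the set of characteristics of the finite fields over which a network $\cN$ has a $d$-dimensional vector linear solution and, when this set is non-empty, let $q(\cN,d)$ be the least size of such a field. We prove that $q(\cN,d)\le 2^{2^{O(d^2)}}$ for every fixed network. We then construct a single network that needs a field of size $2^{2^{d^{2-o(1)}}}$ when $d$ is prime, although it has a binary solution whenever $d$ is even. The same exponent governs the number of characteristics: for a fixed network, a finite set $P(\cN,d)$ has at most $2^{O(d^2)}$ elements, and there is a network for which these sets are all finite and have $2^{d^{2-o(1)}}$ elements. Our first network is solvable in every dimension over a ring of size $16$. We also show that a ring can be smaller than every usable field in all dimensions not divisible by a given $k\ge 2$, but not in all dimensions $d>1$ for one network. This answers a question of Das and Rai.
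\end{abstract}

\section{Introduction}
We study networks in which sources send vectors to terminals and the nodes in between may combine what they receive, as proposed by Ahlswede \textit{et al.} \cite{ahlswede}. In vector linear network coding (VLNC), each message is a vector of length $d$ over a finite field, and nodes combine vectors using $d\times d$ matrices. The designer thus chooses two things: the message dimension $d$ and the field.

For a multicast network these choices interact only mildly. Jaggi \textit{et al.} showed that any field with at least as many elements as there are terminals supports a scalar solution, provided the min-cut condition holds \cite{jaggi}. That field then serves in every dimension. Vector codes can make do with smaller alphabets \cite{etzion,sun}, although Sun \textit{et al.} found that a binary solution in one dimension need not give a binary solution in all larger dimensions \cite{sun}.

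For non-multicast networks, either choice can decide solvability. The M-network of M\'edard \textit{et al.} \cite{medard} is solvable exactly in the even dimensions \cite{matroid}, and the even numbers can be replaced by the multiples of any integer \cite{das}. Dougherty \textit{et al.} showed that scalar solvability can express any system of polynomial equations \cite{poly}. Rai and Dey realized every finite or co-finite set of characteristics for vector codes \cite{rai}. Lehman and Lehman gave networks whose alphabets must be doubly exponential in a power of the number of nodes \cite{lehman}. In these constructions, a stronger requirement on the alphabet is obtained by building a larger network.

Das and Rai showed that the two choices depend on each other \cite{source}. They introduced the set $P(\cN,d)$ of characteristics available in dimension $d$, and gave networks in which it grows or shrinks when $d$ increases by one. Building on the work of Connelly and Zeger \cite{connelly}, they deduced that a non-commutative ring of size $16$ can support a scalar solution when every field that does so is much larger. They asked whether rings keep this advantage for $d>1$.

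It follows from \cite{source} that raising the dimension can force a larger field. This suggests the question of the present paper: \textit{if the network is held fixed, how fast can the required field size grow with the dimension?} For each network constructed in \cite{source}, the required size stays bounded. The closest earlier result that we know is due to K\"uhne, Pendavingh and Yashfe \cite{kpy}. From the Weyl algebra they built a matroid that has a multilinear representation of order $d$ in characteristic $p$ exactly when $p$ divides $d$. For prime $d$, this mechanism forces a field of size at least $d$. We show that the true worst case is doubly exponential.

\subsection{Notations}
We write $P(\cN,d)$ for the set of primes $p$ such that $\cN$ has a $d$-dimensional VLNC solution over \textit{some} finite field of characteristic $p$. If $P(\cN,d)\neq\emptyset$, then $q(\cN,d)$ is the least size of a finite field over which such a solution exists.

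The ring of $d\times d$ matrices over $K$ is $\Mat_d(K)$, and $I$ is an identity matrix. All rings have an identity $1\neq0$. We put $[n]=\{0,1,\ldots,n-1\}$, and $\|\cdot\|$ is the Euclidean norm. A \textit{system} is a finite set of polynomial equations with integer coefficients in non-commuting unknowns. It is solved by substituting square matrices of one common size.

\subsection{Our Contributions}
We first prove that every network $\cN$ has a constant $c$ such that $q(\cN,d)\le 2^{2^{cd^2}}$ whenever $P(\cN,d)$ is non-empty, and $|P(\cN,d)|\le 2^{cd^2}$ whenever $P(\cN,d)$ is finite (Theorem~\ref{thm:upper}).

Our main result is that the exponent $2$ of $d$ cannot be lowered in either bound. We construct one network $\cR$ that is solvable in every dimension $d\ge2$ and satisfies
\[
q(\cR,d)=2\ \text{ for even } d,\qquad
q(\cR,d)\ge 2^{2^{d^{2-o(1)}}}\ \text{ as } d\to\infty \text{ through the primes}
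\]
(Theorem~\ref{thm:field}). So adding one symbol to each message can replace the binary field by a field of doubly exponential size. We construct a second network $\cB$ for which every $P(\cB,d)$ is finite and $|P(\cB,d)|\ge 2^{d^{2-o(1)}}$ as $d\to\infty$ (Theorem~\ref{thm:count}). In both results the $o(1)$ term is $O(1/\sqrt{\log d})$.

Finally, we answer the question of \cite{source} on rings (Theorem~\ref{thm:rings}). The answer is positive for each given dimension, and negative if one network must serve for all dimensions $d>1$.

The constructions use three known ideas. Equations are turned into networks by a von Staudt construction, as was done for scalar codes in \cite{poly} and for matroids in \cite{kpy}. A Weyl relation ties the characteristic to the dimension, as in \cite{kpy}. Behrend's progression-free sets \cite{behrend} give dense graphs whose triangles are edge-disjoint \cite{rs}; the use of such sets to isolate independent products is familiar from fast matrix multiplication \cite{cw}. Our task is to make one finite system, independent of $d$, build such a graph and use it to carry out $d^{2-o(1)}$ successive non-linear operations inside $d\times d$ matrices.

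\subsection{Organization of the paper}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:networks} builds the networks, and Section~\ref{sec:main} proves the theorems. Section~\ref{sec:conclusion} lists what remains open. Appendix~\ref{app:small} contains the algebraic geometry needed for the upper bounds. Appendices~\ref{app:definable} and~\ref{app:chain} prove the main lemma behind the lower bounds.

\section{Vector Linear Network Coding}\label{sec:model}
We use the model of \cite{source}. A network is a finite directed acyclic graph with sources, intermediate nodes and terminals. In a $d$-dimensional code over a field $K$, every source generates one message in $K^d$, and every edge carries one vector in $K^d$. An edge leaving a source carries the message multiplied by a matrix in $\Mat_d(K)$. Any other edge carries a sum of the vectors entering its tail, each multiplied by such a matrix. A terminal forms a sum of the same kind for each message that it demands. The matrices are the \textit{local coding matrices}. The code is a \textit{VLNC solution} if every terminal obtains its demanded messages, whatever their values.

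Codes over a finite ring $R$ are defined in the same way, with $R^d$ and $\Mat_d(R)$. Being a solution amounts to a list of polynomial identities in the local coding matrices, so it is preserved by ring homomorphisms. In particular, a $d$-dimensional solution over $\Mat_k(K)$ exists if and only if a $kd$-dimensional solution over $K$ does.

We also use three standard facts. A solution remains one over any extension field. A $d$-dimensional solution over $\F_{p^e}$ gives a $de$-dimensional solution over $\F_p$. Solutions of dimensions $d_1$ and $d_2$ over the same field give one of dimension $d_1+d_2$, by taking direct sums.

\begin{lemma}\label{lem:fixedp}
For every network $\cN$ and prime $p$, there is one finite field over which $\cN$ has a $d$-dimensional VLNC solution for all $d$ with $p\in P(\cN,d)$.
\end{lemma}
\begin{IEEEproof}
Two finite fields of characteristic $p$ have a common finite extension. Hence the set of such $d$ is closed under addition, and so it is finitely generated. Choose a solution for each generator, pass to a finite field containing all their entries, and take direct sums.
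\end{IEEEproof}

Thus $q(\cN,d)$ can be unbounded only if no finite set of primes meets all the non-empty sets $P(\cN,d)$. The dependence of the characteristic on the dimension is therefore the only possible cause of unbounded growth.

\section{Constituent Networks}\label{sec:networks}
We first show how to turn a system into a network. We then give the systems from which $\cR$ and $\cB$ are assembled.

\subsection{The equation network $\cE(\Sigma)$}
Let $\Sigma$ be a system. We may assume that each equation has the form $Z=XY$ or $Z=X+Y$, where each of the \textit{letters} $X,Y,Z$ is an unknown or the constant $I$. To reach this form, move negative terms to the other side, name every partial product and partial sum by a new unknown, express zero by $O=O+O$, and express an equality by $X=IY$.

A \textit{link} consists of two new intermediate nodes and an edge from the first to the second. Its \textit{inputs} are sources or earlier links, each joined by an edge to the first node. All edges that take information out of the link start at the second node. We identify a link with the vector on its middle edge, and a source with its message. The network $\cE(\Sigma)$ is built in three steps.

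\begin{enumerate}
\item Create sources $a,b,c$. For each letter $X$, create links $X_{ba}$, $X_{cb}$, $X_{ca}$ whose inputs are the sources in the subscript. For each equation $Z=X+Y$, create a link with inputs $a,b,c$. The \textit{lead} of $X_{ba}$ is $b$, and the lead of each of the other links is $c$. For each link, add a terminal that receives the link and its non-lead inputs, and demands its lead.

\item Add a terminal that receives $I_{ba},b$ and demands $a$. Add a terminal that receives $I_{cb},c$ and demands $b$.

\item For a link $e$ with lead $c$, a \textit{test} $(e;u,v)$ consists of a new source $z$, a new link $g$ with inputs $e,z$, and two terminals. The first receives $g,z,a,b$ and demands $c$. The second receives $g,u,v$ and demands $z$. Add the following tests:
\begin{align*}
&(X_{ca};I_{cb},X_{ba}),\ (X_{ca};X_{cb},I_{ba}) &&\text{for each letter $X$},\\
&(Z_{ca};X_{cb},Y_{ba}) &&\text{for each equation $Z=XY$},\\
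&(e;X_{ca},b),\ (e;Y_{cb},a),\ (e;Z_{ca},I_{ba}) &&\text{for each equation $Z=X+Y$, with link $e$}.
\end{align*}
\end{enumerate}

\begin{lemma}\label{lem:network}
For every field $K$ and every $d$, the network $\cE(\Sigma)$ has a $d$-dimensional VLNC solution over $K$ if and only if $\Sigma$ has a solution in $\Mat_d(K)$.
\end{lemma}
\begin{IEEEproof}
Consider a VLNC solution and a test $(e;u,v)$, and write $g=Ae+Bz$. The first terminal can learn about $c$ only from $g$, so $A$ is invertible. The second terminal computes $z=C_1g+C_2u+C_3v$. Since $e,u,v$ do not involve $z$, we get $C_1B=I$ and $C_1Ae=-C_2u-C_3v$. As $C_1A$ is invertible, $e$ is a linear function of $u$ and $v$.

The terminals of step 1 force the coefficient of each lead to be invertible. Multiplying a link on the left by an invertible matrix does not change what can be computed from it. So we may assume that
\[
X_{ba}=b-X'a,\qquad X_{cb}=c-X''b,\qquad X_{ca}=c-X'''a
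\]
for some matrices $X',X'',X'''$, and that the link of each sum has the form $c-Fa-Gb$. By step 2, $I'$ and $I''$ are invertible. Taking $I'a$ and $(I'')^{-1}c$ as the new $a$ and $c$, and normalizing again, we may assume $I'=I''=I$.

Comparing coefficients shows that $c-Za$ is a linear function of $c-Xb$ and $b-Ya$ if and only if $Z=XY$. The tests for the letters therefore give $X'=X''=X'''$. Assign this matrix to $X$. The test for a product gives $Z=XY$. The three tests for a sum give $F=X$, $G=Y$ and $Z=F+G$, respectively. Hence $\Sigma$ is solved.

Conversely, given a solution of $\Sigma$, let the links of step 1 carry $b-Xa$, $c-Xb$, $c-Xa$ and $c-Xa-Yb$, and put $g=e+z$ in every test. In every test $e$ is then a linear function of $u$ and $v$, and all terminals can decode.
\end{IEEEproof}

\subsection{Frames}
To refer to individual entries of a matrix, a system must first fix a basis.

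\begin{definition}
The \textit{frame} of length $n$ and block size $k$ over a field $K$ is the following triple of $n\times n$ arrays of $k\times k$ blocks, indexed by $[n]$:
\[
D=\mathrm{diag}(0,I,2I,\ldots,(n-1)I),\qquad J=\text{the array with every block } I,\qquad N=nI.
\]
The frame is \textit{admissible} if $n>512$ and the characteristic of $K$ is $0$ or at least $n$.
\end{definition}

Let $\Sigma_0$ be the following system in the unknowns $D,J,N,U,U',E,Y$:
\begin{align}
&UU'=I,\qquad DU-UD=U-NEU,\label{eq:f1}\\
&DE=ED=0,\qquad E+DY=I,\label{eq:f2}\\
&UJ=JU=J,\qquad EJE=E.\label{eq:f3}
\end{align}
Every admissible frame extends to a solution of $\Sigma_0$. Indeed, let $U$ move block $i$ to block $i+1$ modulo $n$, let $U'=U^{-1}$, let $E$ project onto block $0$, and let $Y=\mathrm{diag}(0,I,I/2,\ldots,I/(n-1))$. We need the converse in two cases.

\begin{lemma}\label{lem:frame}
Consider a solution of $\Sigma_0$ in $\Mat_d(K)$ in which $N=\nu I$ is scalar.
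\begin{enumerate}
\item[(a)] If $K=\mathbb{C}$, then $\nu$ is a positive integer, and in some basis $(D,J,N)$ is a frame of length $\nu$.
\item[(b)] Suppose that $d$ is an odd prime, $K$ has characteristic $d$, $\nu=0$, and $D$ is similar to $-D$. Then, in some basis of $K^d$, $(D,J,N)$ is the frame of length $d$ and block size $1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Equations \eqref{eq:f2} give $E^2=E$, $\ker E=\operatorname{im}D$ and $\operatorname{im}E\subseteq\ker D$. The last inclusion is an equality, by counting dimensions. Let $V_\lambda$ denote the generalized eigenspaces of $D$ over the algebraic closure of $K$. Then $V_0=\ker D$, and $E$ is the identity on $V_0$ and zero on every other $V_\lambda$.

Equations \eqref{eq:f1} give $DU^{-1}=U^{-1}(D-I+\nu E)$. Put $\sigma(\lambda)=\lambda-1$ for $\lambda\ne0$, and $\sigma(0)=\nu-1$. Then $U^{-1}$ maps $V_\lambda$ into $V_{\sigma(\lambda)}$, and maps eigenvectors to eigenvectors. Since $U^{-1}$ is bijective, $\sigma$ permutes the eigenvalues of $D$, and $U^{-1}V_\lambda=V_{\sigma(\lambda)}$ for each eigenvalue $\lambda$.

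In case (a), every cycle of $\sigma$ must contain $0$, so there is only one. If its length is $n$, then $0=\sigma^n(0)=\nu-n$, and the eigenvalues are $0,\ldots,n-1$. Since $V_0$ is an eigenspace, so is every $V_i$.

In case (b), put $n=d$. The eigenvalues are closed under subtracting $1$, and there are at most $d$ of them. So they are simple and form a coset $\lambda+\F_d$. This coset contains $-\lambda$, hence $2\lambda\in\F_d$. The eigenvalues are therefore $0,\ldots,n-1$, and the eigenspaces are defined over $K$.

In both cases $V_i=U^iV_0$ for $i\in[n]$. Choose a basis of $V_0$ over $K$, and carry it to $V_i$ by $U^i$. In this basis $D$ and $N$ have the required form. By \eqref{eq:f3}, all blocks of $J$ are equal and $J_{00}=I$.
\end{IEEEproof}

\subsection{Chains}
The next lemma is the main step. It says that a fixed number of equations can impose almost $n^2$ non-linear operations on a frame of length $n$.

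\begin{lemma}\label{lem:chain}
There are integers $T(n)$, defined for $n>512$, with
\begin{equation}\label{eq:T}
n^2\,2^{-14\sqrt{\log_2 n}}\le T(n)\le n^2,
\end{equation}
and two systems $\Gamma_1,\Gamma_2$ in $D,J,N$ and further unknowns, with the following property. Let $(D,J,N)$ be any admissible frame of length $n$ and block size $k$ over $K$, and put $T=T(n)$.
\begin{enumerate}
\item[(a)] The frame extends to a solution of $\Gamma_1$ over $K$ if and only if some $\xi\in\Mat_k(K)$ satisfies $\xi^{2^T}=-I$.
\item[(b)] The frame extends to a solution of $\Gamma_2$ over $K$ if and only if some idempotents $b_0,\ldots,b_{T-1}\in\Mat_k(K)$ satisfy
\begin{equation}\label{eq:bits}
2^TI+\sum_{t=0}^{T-1}2^tb_t=0.
\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:chain}. The further unknowns of $\Gamma_1$ and $\Gamma_2$ are taken to be distinct from all others.

\textit{Intuition}: An entry of a matrix product is a sum of $n$ terms, so it does not usually isolate one product of entries. We restrict the factors to a sparse pattern for which $T$ of these sums have exactly one term. One matrix product then squares $T$ entries separately. Linear equations pass the output of each squaring to the input of the next.

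\subsection{Network $\cR$}
Let $\Sigma_R$ consist of two groups of equations. The first group is the Weyl relation
\begin{equation}\label{eq:weyl}
UU'=I,\qquad DU-UD=U.
\end{equation}
To form the second group, take $\Sigma_0$, $\Gamma_1$, and the equations $N=0$, $H^2=I$, $HD=-DH$, where $H$ is a new unknown. Multiply both sides of each by the integer $512!$. The second group is then void in positive characteristic at most $512$, and the factor has no effect in any other characteristic. We define $\cR=\cE(\Sigma_R)$.

\begin{lemma}\label{lem:R}
If $\cR$ has a $d$-dimensional VLNC solution over a field of characteristic $p>0$, then $p$ divides $d$. For a prime $p$ and a power $q$ of $p$, the network $\cR$ has a $p$-dimensional VLNC solution over $\F_q$ if and only if either $p\le512$, or $p>512$ and $2^{T(p)+1}$ divides $q-1$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:network} we may work with $\Sigma_R$. From \eqref{eq:weyl} we have $D-UDU^{-1}=I$. Taking traces gives $d=0$ in the field, which is the first claim.

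If $p\le512$, only \eqref{eq:weyl} matters. It is solved over $\F_p$ by $D=\mathrm{diag}(0,\ldots,p-1)$ and the cyclic shift $U$.

Let $p>512$. By Lemma~\ref{lem:frame}(b), any solution in $\Mat_p(\F_q)$ can be conjugated so that $(D,J,N)$ is the frame of length $p$ and block size $1$. This frame is admissible. It extends to a solution of \eqref{eq:weyl}, $\Sigma_0$ and the three added equations, with $H$ the permutation matrix of $i\mapsto-i$ modulo $p$. By Lemma~\ref{lem:chain}(a), $\Sigma_R$ is therefore solvable if and only if $\xi^{2^{T(p)}}=-1$ for some $\xi\in\F_q$. Such elements are exactly those of multiplicative order $2^{T(p)+1}$. One exists if and only if $2^{T(p)+1}$ divides $q-1$.
\end{IEEEproof}

\subsection{Network $\cB$}
Let $\Sigma_B$ consist of $\Sigma_0$, $\Gamma_2$, the equation
\begin{equation}\label{eq:long}
(N-I)(N-2I)\cdots(N-512I)\,H=I
\end{equation}
with a new unknown $H$, and the equations saying that $N$ commutes with every unknown. We define $\cB=\cE(\Sigma_B)$.

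\begin{lemma}\label{lem:B}
The set $P(\cB,d)$ is finite for every $d$. If $d>512$, it contains every prime $p$ with $d\le p\le 2^{T(d)}$.
\end{lemma}
\begin{IEEEproof}
Suppose that $\Sigma_B$ has a solution in complex matrices. An eigenspace of $N$ is invariant under all the unknowns, so after restricting to one we may assume that $N$ is scalar. By Lemma~\ref{lem:frame}(a) and \eqref{eq:long}, $(D,J,N)$ is an admissible frame in some basis. Lemma~\ref{lem:chain}(b) gives complex idempotents satisfying \eqref{eq:bits}. The trace of an idempotent is its rank, so the left side of \eqref{eq:bits} has positive trace. This is a contradiction.

Thus, for each $d$, the scalar equations that $\Sigma_B$ imposes on the entries of $d\times d$ matrices have no complex solution. By the Nullstellensatz, the ideal that they generate over $\mathbb{Z}$ contains a non-zero integer. Every prime in $P(\cB,d)$ divides this integer.

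Now let $d>512$, $T=T(d)$ and $d\le p\le2^T$. The frame of length $d$ and block size $1$ over $\F_p$ is admissible. Its matrix $N$ is scalar, and the factors $N-jI$ in \eqref{eq:long} are invertible. One of the $2^T$ integers from $2^T$ to $2^{T+1}-1$ is a multiple of $p$. Its binary digits satisfy \eqref{eq:bits} in $\F_p$. Hence $\Sigma_B$ has a solution in $\Mat_d(\F_p)$.
\end{IEEEproof}

\section{Main Results}\label{sec:main}
\begin{theorem}\label{thm:upper}
For every network $\cN$ there is a constant $c$ such that, for all $d\ge1$,
\begin{enumerate}
\item[(a)] if $P(\cN,d)$ is non-empty, then $q(\cN,d)\le2^{2^{cd^2}}$;
\item[(b)] if $P(\cN,d)$ is finite, then $|P(\cN,d)|\le2^{cd^2}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Take as variables the entries of the local coding matrices and, for each edge and source, the entries of the matrix that multiplies that source's message on that edge. The encoding and decoding rules become $w=O(d^2)$ equations in $v=O(d^2)$ variables. They have degree at most $2$ and coefficients in $\{0,1,-1\}$. Here the implied constants depend only on $\cN$.

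Suppose first that these equations have no complex solution. By Lemma~\ref{lem:kps} in Appendix~\ref{app:small}, every prime in $P(\cN,d)$ divides one integer $a\neq0$ with $\log_2|a|\le2^{O(d^2)}$. Hence $|P(\cN,d)|\le\log_2|a|$. If $P(\cN,d)$ is non-empty, Lemma~\ref{lem:point} gives
\[
q(\cN,d)\le|a|^{(w+1)2^w}\le2^{2^{O(d^2)}}.
\]

Suppose next that they have a complex solution. Then they have one in a number field, and it can be reduced modulo a prime ideal above $p$ for all but finitely many $p$. So $P(\cN,d)$ is co-finite, and only (a) is in question. The dimensions $d$ for which $P(\cN,d)$ is co-finite are closed under addition, and so are generated by finitely many $d_1,\ldots,d_j$. A prime common to $P(\cN,d_1),\ldots,P(\cN,d_j)$ lies in every co-finite $P(\cN,d)$. By Lemma~\ref{lem:fixedp}, $q(\cN,d)$ is bounded on all these dimensions.
\end{IEEEproof}

\begin{theorem}\label{thm:field}
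The network $\cR$ has the following properties.
\begin{enumerate}
\item[(a)] For every $d$, $P(\cR,d)$ is the set of prime divisors of $d$.
\item[(b)] For every even $d$, $q(\cR,d)=2$.
\item[(c)] For every prime $d>512$,
\[
\log_2\log_2 q(\cR,d)\ \ge\ d^2\,2^{-14\sqrt{\log_2d}}-2\log_2d .
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Every odd prime has a power congruent to $1$ modulo any given power of $2$. So Lemma~\ref{lem:R} gives $p\in P(\cR,p)$ for every prime $p$, and it gives a $2$-dimensional solution over $\F_2$. Direct sums and the first claim of that lemma now prove (a) and (b).

Let $d>512$ be prime, and put $T=T(d)$. By Lemma~\ref{lem:R}, $q(\cR,d)=d^e$ for some $e$ such that $2^{T+1}$ divides $d^e-1$, and hence divides $d^{2e}-1$. Since $d^2\equiv1\pmod4$, the integers $d^{2e}-1$ and $(d^2-1)e$ are divisible by the same powers of $2$. Therefore $e\ge2^T/d^2$. As $\log_2q(\cR,d)\ge e$, part (c) follows from \eqref{eq:T}.
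\end{IEEEproof}

\begin{remark}
Some restriction on $d$ is unavoidable in (c). For any network that is solvable in dimension $d_0$, we have $q(\cN,jd_0)\le q(\cN,d_0)$ for all $j\ge1$.
\end{remark}

\begin{theorem}\label{thm:count}
The set $P(\cB,d)$ is finite for every $d$, and
\[
\log_2|P(\cB,d)|\ \ge\ d^2\,2^{-14\sqrt{\log_2d}}-O(\log d)\qquad\text{as } d\to\infty .
\]
\end{theorem}
\begin{IEEEproof}
Put $T=T(d)$. By Chebyshev's estimate, there are at least $c_0\,2^T/T$ primes up to $2^T$, for an absolute constant $c_0>0$. By Lemma~\ref{lem:B}, all but at most $d$ of them lie in the finite set $P(\cB,d)$. Now apply \eqref{eq:T}.
\end{IEEEproof}

\begin{remark}
By Theorems~\ref{thm:field} and~\ref{thm:count}, neither part of Theorem~\ref{thm:upper} remains true if $d^2$ is replaced by $d^{2-\epsilon}$ with $\epsilon>0$.
\end{remark}

We turn to rings. Say that \textit{rings beat fields in dimension $d$} if $P(\cN,d)\ne\emptyset$ and $\cN$ has a $d$-dimensional VLNC solution over a ring with fewer than $q(\cN,d)$ elements.

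\begin{theorem}\label{thm:rings}
\begin{enumerate}
\item[(a)] The network $\cR$ has a VLNC solution in every dimension over the ring $\Mat_2(\F_2)$ of size $16$.
\item[(b)] For every $k\ge2$, there is a network for which rings beat fields in every dimension not divisible by $k$.
\item[(c)] For every network that has a VLNC solution over a finite ring, there are a prime $p$ and an integer $k$ such that, in every dimension divisible by $k$, the field $\F_p$ is a smallest ring admitting a solution.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (a) restates Theorem~\ref{thm:field}(b), since $\Mat_d(\Mat_2(\F_2))=\Mat_{2d}(\F_2)$.

For (b), choose a prime $p>2^{k^2}$. Take the system in unknowns $E_{ij}$, $i,j\in[k]$, given by
\[
pE_{ij}E_{jl}=pE_{il},\qquad pE_{ij}E_{j'l}=0\quad(j\ne j'),\qquad p\sum_iE_{ii}=pI.
\]
It is void in characteristic $p$. Over a field $K$ of any other characteristic, a solution in $\Mat_d(K)$ is a $\Mat_k(K)$-module structure on $K^d$, which exists exactly when $k$ divides $d$. For the associated equation network, the least field size is therefore $p$ whenever $k$ does not divide $d$. The ring $\Mat_k(\F_2)$ is smaller, and it admits a solution in every dimension.

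For (c), note that a finite ring $R$ has a quotient of the form $\Mat_j(\F_q)$. A solution over $R$ therefore gives a VLNC solution over a field with at most $|R|$ elements; this observation is from \cite{connelly}. So $\bigcup_dP(\cN,d)$ is non-empty and, if $p$ is its least element, no ring of size below $p$ admits a solution in any dimension. On the other hand, there is a $k$-dimensional solution over $\F_p$ for some $k$, and hence one in every dimension divisible by $k$.
\end{IEEEproof}

\begin{remark}
The case $k=2$ of (b) can also be read off from the network $\cN_1$ of \cite{source}. Part (a) and Theorem~\ref{thm:field}(c) show that, for a fixed network, the advantage of rings can be doubly exponential in the dimension.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a fixed network, the least field size in dimension $d$ is at most $2^{2^{O(d^2)}}$, and it can be $2^{2^{d^{2-o(1)}}}$ for prime $d$. A finite set of available characteristics has at most $2^{O(d^2)}$ elements, and it can have $2^{d^{2-o(1)}}$.

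Two questions remain. First, we have determined the exponent $2$, but our lower bounds fall short of $d^2$ by a factor $2^{O(\sqrt{\log d})}$, which comes from Behrend's construction. We do not know whether this factor can be removed. Second, the fields required by $\cR$ have small characteristic and very large degree. We do not know whether the least \textit{characteristic} available to a fixed network can grow doubly exponentially with $d$.

\appendices

\section{Small Solutions of Polynomial Equations}\label{app:small}
The first lemma is the arithmetic Nullstellensatz of Krick, Pardo and Sombra, specialized to quadratic polynomials with coefficients in $\{0,1,-1\}$.

\begin{lemma}[Theorem 1, \cite{kps}]\label{lem:kps}
Let $f_1,\ldots,f_w\in\mathbb{Z}[y_1,\ldots,y_v]$ have degree at most $2$, coefficients in $\{0,1,-1\}$, and no common zero in $\mathbb{C}^v$. Then the ideal that they generate in $\mathbb{Z}[y_1,\ldots,y_v]$ contains an integer $a\ne0$ with
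\[
\ln|a|\le4v(v+1)2^v\bigl(\ln w+2(v+7)\ln(v+1)\bigr).
\]
\end{lemma}

The degree of an affine algebraic set is the sum of the degrees of its irreducible components. We use the B\'ezout inequality $\deg(V\cap W)\le\deg V\cdot\deg W$, which holds over every algebraically closed field \cite{heintz}.

\begin{lemma}\label{lem:point}
If $w$ polynomials of degree at most $2$ over $\F_p$ have a common zero over $\overline{\F}_p$, then they have one over $\F_{p^e}$ for some $e\le(w+1)2^w$.
\end{lemma}
\begin{IEEEproof}
We claim that if a coordinate $y$ takes infinitely many values on an algebraic set $V$, then it omits at most $\deg V$ values.

Choose a component $W$ on which $y$ is not constant. If $\dim W\ge2$, some coordinate $z$ is algebraically independent of $y$ on $W$. The image of $W$ in the $(y,z)$-plane then contains a dense open set. So, for a suitable $\gamma$, the set $W\cap\{z=\gamma\}$ has a component on which $y$ is not constant. Repeating this, we reach an irreducible curve $C\subseteq V$ with $\deg C\le\deg V$ on which $y$ is not constant. The function $y$ maps the normalization of the projective closure of $C$ onto the projective line. At most $\deg C$ points of the normalization lie over the hyperplane at infinity. This proves the claim.

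The given zero set has degree at most $2^w$. If it is infinite, the claim lets us fix a non-constant coordinate at a value in $\F_{p^{w+1}}$ and keep the set non-empty. This does not increase the degree. After finitely many such steps we have a non-empty set of at most $2^w$ points, defined over $\F_{p^{w+1}}$. The Frobenius map of that field permutes these points, so each of them lies in an extension of $\F_{p^{w+1}}$ of degree at most $2^w$.
\end{IEEEproof}

\section{Definable Relations}\label{app:definable}
In this appendix and the next, $(D,J,N)$ is an admissible frame of length $n$ and block size $k$ over $K$. A matrix is an $n\times n$ array of blocks, and a \textit{cell} is a position $(i,j)\in[n]^2$. An integer also denotes the corresponding scalar block. By admissibility,
\begin{equation}\label{eq:unit}
\text{every non-zero integer of absolute value less than $n$ is invertible in $K$.}
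\end{equation}
In particular, a matrix commutes with $D$ if and only if it is block diagonal. We write $F_u$ for block $(u,u)$ of a block diagonal matrix $F$.

\begin{definition}
A relation among matrices, specified for every admissible frame, is \textit{definable} if there is one system in these matrices, $D,J,N$ and auxiliary unknowns with the following property: for every admissible frame, the relation holds if and only if the auxiliary unknowns can be given values over $K$ that solve the system. A matrix $A$ is definable if the relation $X=A$ is. An operation on matrices is definable if its graph is.
\end{definition}

The system may not depend on $n$, $k$ or $K$. Conjunction, existential quantification and composition preserve definability, since we may take unions of systems with disjoint auxiliary unknowns.

Functions $f:[n]\to\mathbb{Z}$ are allowed to depend on $n$. We call $f$ definable if the matrix $D_f=\mathrm{diag}(f(0),\ldots,f(n-1))$ is definable. If $f$ takes values in $[n]$, let $M_f$ have the block $I$ in the cells $(u,f(u))$ and zero elsewhere.

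Put $\delta(0)=1$ and $\delta(x)=0$ for integers $x\ne0$. A \textit{term} $\Phi(u,v)$ is a fixed expression built from $u$, $v$, $n$ and integer constants, using addition, subtraction, multiplication, $\delta$, and definable functions. An evaluation of a term at integers is \textit{legal} if $\delta$ is applied only to integers of absolute value less than $n$, and definable functions are applied only to elements of $[n]$.

\begin{lemma}\label{lem:functions}
\begin{enumerate}
\item[(a)] If $f:[n]\to[n]$ is definable, so are $M_f$ and its transpose $M_f^\tp$.
\item[(b)] A term in $u$ alone that is legal at every $u\in[n]$ gives a definable function.
\item[(c)] Let $\theta:[n]\to[n]$ be definable, with $\theta(0)=0$ and $\theta(u)<u$ for $u\ge1$. Let $f_0$ be a fixed integer and $\Phi$ a term. Suppose that
\[
f(0)=f_0,\qquad f(u)=\Phi\bigl(u,f(\theta(u))\bigr)\quad(1\le u<n),
\]
and that $\Phi(u,f(\theta(u)))$ is legal for every $u\in[n]$. Then $f$ is definable.
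\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $F$ be block diagonal, and consider the equations
\begin{equation}\label{eq:lookup}
FM=MD,\qquad MJ=J.
\end{equation}
Suppose that $F_u$ is an integer $j\in[n]$. By \eqref{eq:unit}, the first equation forces row $u$ of $M$ to vanish outside column $j$. The second then forces $M_{uj}=I$. Taking $F=D_f$ shows that $M_f$ is the unique solution. In the same way, $M_f^\tp$ is the unique solution of $M'D_f=DM'$, $JM'=J$. This proves (a).

For (b) and (c), introduce one block diagonal unknown for each subterm. The letters $u$ and $n$ are represented by $D$ and $N$, and the ring operations by the same operations on matrices. If a subterm is represented by $F$, we represent the result of applying $\delta$ to it by $Z$, subject to
\[
FZ=0,\qquad Z+FY=I,
\]
with $Y$ auxiliary and block diagonal. We represent the result of applying a definable function $g$ to it by $Z$, subject to \eqref{eq:lookup} and $ZM=MD_g$, with $M$ auxiliary.

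These rules have two properties. First, if the input blocks at one index $u$ are legal integers, then the output block at $u$ is forced to be the correct integer, whatever happens at other indices. Second, if the inputs are legal integers at all indices, then the equations can be satisfied. This proves (b).

For (c), let $F$ now be a block diagonal unknown intended to equal $D_f$. Represent $v$ by a block diagonal $V$ with $VM_\theta=M_\theta F$, which says that $V_u=F_{\theta(u)}$. Let $Z$ represent the whole term. The matrix $E_0=\mathrm{diag}(1,0,\ldots,0)$ is definable by (b). Add the equation
\[
F=f_0E_0+(I-E_0)Z.
\]
The first property and induction on $u$ give $F_u=f(u)$ for all $u$. The second shows that $F=D_f$ does extend to a solution.
\end{IEEEproof}

For a set $S$ of cells, let $X|_S$ agree with $X$ on $S$ and vanish elsewhere. We call $S$ definable if the operation $X\mapsto X|_S$ is. For an integer array $\mu$, let $\mu*X$ have the blocks $\mu(i,j)X_{ij}$.

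\begin{lemma}\label{lem:mask}
If $|\mu(i,j)|<n$ in all cells and $X\mapsto\mu*X$ is definable, then the set of cells where $\mu$ vanishes is definable.
\end{lemma}
\begin{IEEEproof}
Let $S$ be this set. By \eqref{eq:unit}, we have $Y=X|_S$ if and only if $\mu*Y=0$ and $X-Y=\mu*Z$ for some $Z$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\subsection{Two sets of cells}
Put
\[
\ell=\lfloor\log_2(n-1)\rfloor,\qquad s=\lfloor\sqrt{\ell}\rfloor-2,\qquad r=2^s,\qquad m=r^{s+3}.
\]
Since $n>512$, we have $s\ge1$. From $(s+2)^2\le\ell<(s+3)^2$ we get $2^{(s+2)^2}<n\le2^{(s+3)^2}$. In particular,
\begin{equation}\label{eq:sizes}
sm<n,\qquad 3r^3<n.
\end{equation}
Every $i\in[m]$ has a unique expansion
\[
i=h(i)+\sum_{t=0}^{s-1}x_t(i)\,r^{t+3},\qquad h(i)\in[r^3],\quad x_t(i)\in[r].
\]
Write $x(i)=(x_0(i),\ldots,x_{s-1}(i))$, and put $x_t(i)=0$ for $t\ge s$. Note that $\|x(i)-x(j)\|^2<sr^2\le r^3$. Let $\Omega$ be the set of $i\in[m]$ for which all coordinates of $x(i)$ are even. Define
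\begin{align*}
S&=\{(i,j)\in[m]^2:\ h(j)-h(i)=\|x(j)-x(i)\|^2\},\\
\Pi&=\{(i,l)\in\Omega^2:\ 2(h(l)-h(i))=\|x(l)-x(i)\|^2\},
\end{align*}
and let $T(n)=|\Pi|$. This is Behrend's construction with a paraboloid in place of a sphere, which spares us the choice of a radius.

\begin{lemma}\label{lem:triangles}
For every $(i,l)\in\Pi$ there is exactly one $j$ with $(i,j)\in S$ and $(j,l)\in S$, namely $j=(i+l)/2$. Moreover, $T(n)$ satisfies \eqref{eq:T}.
\end{lemma}
\begin{IEEEproof}
Given such a $j$, put $a=x(j)-x(i)$ and $b=x(l)-x(j)$. Then
\[
2\|a\|^2+2\|b\|^2=2(h(l)-h(i))=\|a+b\|^2,
\]
so $\|a-b\|^2=0$. Hence $a=b$ and $h(j)-h(i)=h(l)-h(j)$, which gives $j=(i+l)/2$.

Conversely, since $i,l\in\Omega$, we have $x(l)-x(i)=2a$ for an integer vector $a$, and then $h(l)-h(i)=2\|a\|^2$. The midpoint $(x(i)+a,\,h(i)+\|a\|^2)$ is an integer point of the box $[r]^s\times[r^3]$, and it gives the required $j$.

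There are $(r/2)^{2s}$ pairs of vectors in $[r]^s$ with even coordinates. Each pair $(x(i),x(l))$ gives a cell of $\Pi$, with $h(i)=0$ and $h(l)=\|x(l)-x(i)\|^2/2$. Therefore
\[
\log_2T(n)\ge2s^2-2s\ge2(s+3)^2-14(s+2)\ge2\log_2n-14\sqrt{\log_2n}.
\]
The bound $T(n)\le n^2$ is clear.
\end{IEEEproof}

\subsection{The digits are definable}
By Lemma~\ref{lem:functions}(b), the function $u^-=u-1+\delta(u)$ is definable. Apply Lemma~\ref{lem:functions}(c) to the following rows in order. In the first row, $t$ is any definable constant function with $2\le t<n$.
\[
\begin{array}{l|c|c|l}
f(u)&f_0&\theta(u)&\Phi(u,v)\\ \hline
\lfloor u/t\rfloor&0&u^-&v+\delta\bigl(t(v+1)-u\bigr)\\
\lfloor\sqrt u\rfloor&0&u^-&v+\delta\bigl((v+1)^2-u\bigr)\\
2^u&1&u^-&2v\\
\text{binary length of }u&0&\lfloor u/2\rfloor&v+1
\end{array}
\]
The arguments of $\delta$ lie between $0$ and $t$ in the first row, and between $0$ and $2\sqrt n$ in the second. So all evaluations are legal.

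It follows that $u\bmod t=u-t\lfloor u/t\rfloor$ is definable. So are the constants $\ell$ (the binary length of $n-1$, minus $1$), $s$, $r=2^s$ and $m=2^{s(s+3)}$, because the arguments $n-1$, $\ell$, $s$ and $s(s+3)$ lie in $[n]$. We may now use $t=r$, $r^3$ and $m$. In particular, $h(u)=u\bmod r^3$ is definable on $[n]$, as is the indicator $\beta(u)=\delta(\lfloor u/m\rfloor)$ of $[m]$.

We need two more recursions, whose evaluations are also legal.
\[
\begin{array}{l|c|c|l}
f(u)&f_0&\theta(u)&\Phi(u,v)\\ \hline
w(u)&0&(1-\beta(u))(u-m)&\beta(u)\lfloor u/r^3\rfloor+(1-\beta(u))\lfloor v/r\rfloor\\
\eta(u)&1&\lfloor u/r\rfloor&v\,\bigl(1-(u\bmod2)\bigr)
\end{array}
\]
By induction on $t$, we have $w(tm+i)=\lfloor i/r^{t+3}\rfloor$ for $i\in[m]$. So the definable function $g(u)=w(u)\bmod r$ satisfies
\begin{equation}\label{eq:digits}
g(tm+i)=x_t(i)\qquad\text{whenever } t\ge0,\ i\in[m] \text{ and } tm+i<n.
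\end{equation}
Since $r$ is even, $\eta(u)$ equals $1$ if all base-$r$ digits of $u$ are even, and $0$ otherwise. Hence the indicator $\chi(u)=\beta(u)\,\eta(\lfloor u/r^3\rfloor)$ of $\Omega$ is definable.

\subsection{The sets $S$ and $\Pi$ are definable}
The number $s$ of digits grows with $n$, so we cannot spend one equation on each digit. Instead we lay copies of a matrix along the diagonal and treat one digit in each copy.

Write $[A,B]=AB-BA$. For a function $f$, the operation $X\mapsto[D_f,X]$ multiplies cell $(u,v)$ by $f(u)-f(v)$. By Lemma~\ref{lem:mask}, the set
\[
\Delta=\{(u,v):\lfloor u/m\rfloor=\lfloor v/m\rfloor\}
\]
is therefore definable. Let $M=M_f$ for $f(u)=u\bmod m$, and consider the definable operation
\[
Q(X)=M^\tp\,\Bigl[D_g,\bigl[D_g,\,(MXM^\tp)|_\Delta\bigr]\Bigr]\,M.
\]
The matrix $(MXM^\tp)|_\Delta$ has the block $X_{ij}$ in each cell $(tm+i,tm+j)$ with $i,j\in[m]$, and vanishes elsewhere. By \eqref{eq:digits}, the two commutators multiply this block by $(x_t(i)-x_t(j))^2$. The outer factors add the results over $t$ and place the sum in cell $(i,j)$. All $t<s$ occur, by \eqref{eq:sizes}, and larger $t$ contribute zero. Thus
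\[
Q(X)_{ij}=\|x(i)-x(j)\|^2X_{ij}\quad\text{for } i,j\in[m],
\]
and $Q(X)$ vanishes in all other cells.

For $\epsilon=1,2$, the definable operation $X\mapsto Q(X)+\epsilon[D_h,X]$ therefore has the form $\mu_\epsilon*X$. Here $|\mu_\epsilon|<3r^3<n$ in all cells, and
\[
\mu_\epsilon(i,j)=\|x(j)-x(i)\|^2-\epsilon\bigl(h(j)-h(i)\bigr)\quad\text{for } i,j\in[m].
\]
By Lemma~\ref{lem:mask}, the zero set $Z_\epsilon$ of $\mu_\epsilon$ is definable. Finally,
\[
X|_S=D_\beta\,(X|_{Z_1})\,D_\beta,\qquad X|_\Pi=D_\chi\,(X|_{Z_2})\,D_\chi .
\]
So $S$ and $\Pi$ are definable.

\subsection{Squaring the blocks separately}
Let $\mathrm{Sq}(A,Z)$ mean that $A$ vanishes outside $\Pi$ and that $Z_{il}=A_{il}^2$ in every cell. Put $B=J|_S$. We claim that $\mathrm{Sq}(A,Z)$ holds if and only if there are $X,Y$ with
\begin{equation}\label{eq:square}
X=X|_S,\qquad Y=Y|_S,\qquad A=(XB)|_\Pi=(BY)|_\Pi,\qquad Z=(XY)|_\Pi.
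\end{equation}
Suppose that $X$ and $Y$ vanish outside $S$. For $(i,l)\in\Pi$ and $j=(i+l)/2$, Lemma~\ref{lem:triangles} gives
\[
(XB)_{il}=X_{ij},\qquad(BY)_{il}=Y_{jl},\qquad(XY)_{il}=X_{ij}Y_{jl}.
\]
So \eqref{eq:square} implies $\mathrm{Sq}(A,Z)$. Conversely, given $\mathrm{Sq}(A,Z)$, set $X_{ij}=Y_{jl}=A_{il}$ for each $(i,l)\in\Pi$, and set all other blocks to zero. These assignments do not conflict, because either of the cells $(i,j)$ and $(j,l)$ determines $(i,l)$. They satisfy \eqref{eq:square}. Hence $\mathrm{Sq}$ is definable.

\subsection{Joining the cells into a chain}
Order the cells lexicographically, from $(0,0)$ to the last cell $(n-1,n-1)$, and let $c^+$ be the cell after $c$. Let $\mathrm{Step}(W,Y)$ mean that
\[
W_{c^+}=W_c+Y_c\qquad\text{for every cell $c$ except the last.}
\]
To define this relation, use the definable matrices $L=\mathrm{diag}(0,\ldots,0,1)$ and $C=M_f$, where $f(u)=u+1-n\,\delta(n-1-u)$. The matrix
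\[
W^+=WC^\tp(I-L)+CWC^\tp L
\]
has the block $W_{c^+}$ in every cell $c$ except the last. So $\mathrm{Step}(W,Y)$ holds if and only if $W^+-W-Y=LXL$ for some $X$. Note that the last cell is not in $\Pi$, since $m<n$. Put $T=T(n)$.

Let $\Gamma_1$ be a system defining the conjunction
\[
A=W|_\Pi,\qquad\mathrm{Sq}(A,Z),\qquad\mathrm{Step}(W,Z-A),\qquad LWL=-L.
\]
The first three conditions say that $W_{c^+}=W_c^2$ for $c\in\Pi$, and that $W_{c^+}=W_c$ for all other cells $c$ except the last. They can be met with any initial block $\xi=W_{00}$, and the last block of $W$ is then $\xi^{2^T}$. The fourth condition says that this block is $-I$. This proves (a).

With $E_0=\mathrm{diag}(1,0,\ldots,0)$, let $\Gamma_2$ be a system defining the conjunction
\[
\mathrm{Sq}(A,A),\qquad\mathrm{Step}(W,\,W|_\Pi+A),\qquad E_0WE_0=E_0,\qquad LWL=0.
\]
The first condition says that $A$ has an arbitrary idempotent in each cell of $\Pi$ and vanishes elsewhere. Name these idempotents $b_{T-1},\ldots,b_0$ in the order of their cells. The second condition says that $W_{c^+}=2W_c+A_c$ for $c\in\Pi$, and that $W_{c^+}=W_c$ for all other cells $c$ except the last. The third says that $W_{00}=I$. The last block of $W$ is then $2^TI+\sum_t2^tb_t$, and the fourth condition says that it is zero. This proves (b), and completes the proof of Lemma~\ref{lem:chain}. \hfill$\blacksquare$

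\end{document}
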